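# Kernel Smoothing Attains the Adversarial Bayes Risk for Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what adversarially robust kernel smoothing (ARK­S) learns. With the exponential loss, its optimal value is a Hellinger–Kantorovich affinity between the two classes. Our main result concerns features that are independent given the label. For such data, every near-minimizer of the convex ARKS objective is nearly Bayes optimal for the adversarial 0–1 risk, at an attack budget determined by the bandwidth. This holds in every dimension, for arbitrary feature distributions, against $\ell_p$ attacks on the unit cube ($1\le p<\infty$) and against $\ell_0$ attacks. The risk is matched with factor one, at the price of a small slack in the budget. For $\ell_2$ attacks and additive error $\epsilon$, the slack in the radius is $6\sqrt{w\ln(2/\epsilon)}$, where $w\le1$ is the largest shift between the classes in a single feature. The result is an adversarial Neyman–Pearson lemma: a sum of one-dimensional scores is nearly optimal. That sum comes with a robustness certificate and, for $\ell_2$ attacks, can be learned in polynomial time.

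## 1 Introduction

Without an adversary, classification with independent features is a solved problem. The optimal rule adds up one log-likelihood ratio per feature, and minimizing a convex loss recovers it. An adversary obstructs both facts. A shared attack budget couples the features, and minimizing a convex adversarial loss need not minimize the adversarial error (Meunier et al., 2022; Frank and Niles-Weed, 2023).

Zhu, Kouridi, Nemmour and Schölkopf (2022) proposed to discount an attack rather than constrain it. Their method, ARKS, replaces a loss $l$ by its *$k$-transform*

$$l^k(x)=\sup_u\, l(u)\,k(u,x),\qquad k(u,x)=e^{-c(x,u)/\sigma},$$

where $c$ is a transport cost and $\sigma$ a bandwidth. They showed that $\sigma$ interpolates between ordinary and worst-case training, that small $\sigma$ makes the inner problem concave for smooth log-losses, and that the objective certifies the expected log-loss under distribution shift. Their analysis does not say which classifier ARKS finds, how it compares with the best robust classifier, or which attack a given bandwidth defends against.

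We answer these questions. The starting point is that the $k$-transform of a product is the product of the $k$-transforms. Neither the supremum over an $\ell_p$ ball, $p<\infty$, nor the additive penalty of Sinha et al. (2018) has this property.

**Contribution.**

1. We identify the ARKS minimizer for the exponential loss with a potential of unbalanced optimal transport. For the Gaussian kernel, it can be chosen so that both inner problems are concave (Proposition 4.1).
2. We bound the excess adversarial 0–1 risk of any score linearly by its excess ARKS risk, plus the probability that one transport cost deviates from a window (Proposition 5.1).
3. For independent features, we prove that ARKS attains the adversarial Bayes risk up to a dimension-free slack in the budget (Theorems 5.3 and 5.4).
4. We derive a polynomial-time learner with certificates (Corollary 5.5) and a universal formula for the Bayes risk of many weak features (Corollary 6.1).

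**Notation.** Labels are $y=\pm1$, with priors $\pi_\pm>0$ and class distributions $P_\pm$. We write $\beta=1/\sigma$. We consider two kinds of attack.

- For $\ell_p$ attacks, $1\le p<\infty$, the input space is $\mathcal X=[0,1]^d$ and $c(x,u)=\sum_i|x_i-u_i|^p$.
- For $\ell_0$ attacks, $\mathcal X$ is a product of $d$ standard Borel spaces and $c(x,u)=\#\{i:x_i\ne u_i\}$.

A *score* is a Borel function $f:\mathcal X\to\mathbb R$. The suprema below are then universally measurable. A task is a *product task* if $P_\pm=\bigotimes_iP_{\pm,i}$. The factors may all be different.

## 2 Unbalanced Optimal Transport

Two inputs can be attacked to a common point. Define their *meeting cost*

$$\bar c(x,x')=\tfrac12\min_u\{c(x,u)+c(x',u)\}=\sum_i\bar c_i(x_i,x_i').$$

Here $\bar c_i=|(x_i-x_i')/2|^p$ for $\ell_p$, and $\bar c_i=\frac12\mathbf 1[x_i\neq x_i']$ for $\ell_0$. There is always a point $u$ with

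$$c(x,u),\ c(x',u)\le\bar c(x,x')+\kappa,\tag{1}$$

where $\kappa=0$ for $\ell_p$ and $\kappa=1/2$ for $\ell_0$.

Let $T(\mu,\nu)$ be the least expected value of $\bar c$ over couplings of $\mu$ and $\nu$. We use two classical facts (Santambrogio, 2015, Chapters 1 and 2).

- For a continuous cost on a compact metric space, $-T(\mu,\nu)$ is the minimum of $\mathbb E_\mu\varphi_++\mathbb E_\nu\varphi_-$ over continuous pairs with $\varphi_+(x)+\varphi_-(x')\ge-\bar c(x,x')$. An optimal pair can be chosen with the modulus of continuity of the cost.
- On the line, the quantile coupling is optimal for every convex function of $x-x'$.

Unbalanced transport also allows the two measures to be reweighted. Define the *affinity* $A$ by

$$-\ln A=\min_{\mu,\nu}\Big\{\tfrac12\mathrm{KL}(\mu\|P_+)+\tfrac12\mathrm{KL}(\nu\|P_-)+\beta\,T(\mu,\nu)\Big\},\tag{2}$$

where $\mu,\nu$ range over probability measures. For $p=2$, the quantity $2-2A$ is the squared Gaussian Hellinger–Kantorovich distance of Liero, Mielke and Savaré (2018), after rescaling; see also Chizat et al. (2018). The duality we need is an instance of theirs, and we reprove it in the form used here. Yam and Lau (2026) use Hellinger–Kantorovich balls to certify a given classifier, whereas we ask which classifier is best.

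## 3 Adversarial Classification and Surrogate Losses

The adversarial error at budget $B$ and the adversarial Bayes risk are

$$\mathrm{err}_B(f)=\Pr\big[\exists u:\ c(x,u)\le B,\ yf(u)\le0\big],\qquad \mathrm{OPT}_B=\inf_f\mathrm{err}_B(f).$$

Bhagoji et al. (2019) and Pydi and Jog (2020) expressed $\mathrm{OPT}_B$ as a transport problem on all of $\mathcal X$. That problem does not split over features. Explicit solutions in high dimension are known for Gaussian classes (Bhagoji et al., 2019; Dan et al., 2020; Dobriban et al., 2023). For $\ell_0$ attacks, Delgosha et al. (2022, 2024) obtained asymptotically optimal truncation rules for Gaussian noise and for a parametric family of noise laws.

For many independent copies of one fixed pair of distributions, Barni and Tondi (2013) and Yu (2023) obtained error exponents and other asymptotics. Huber (1965) found exact minimax tests when the adversary contaminates the distribution without seeing the sample. Goldenshluger et al. (2015) and Gao et al. (2018) used exponential losses to build nearly optimal tests against adversaries of that kind. Our adversary sees the whole input, and our bounds hold in every finite dimension.

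For ball attacks, Frank and Niles-Weed (2023, 2024) developed a duality theory of surrogate risks and showed that convex losses are not consistent on all distributions. Frank (2024) tied their consistency to uniqueness of the adversarial Bayes classifier. Like those works, we argue by complementary slackness. The difference is that the kernel lets us replace a uniqueness assumption by a law of large numbers, which holds on product tasks.

## 4 The Classifier Learned by Kernel Smoothing

### 4.1 The population solution

Apply the $k$-transform to the exponential loss:

$$a_\pm(x)=\sup_u e^{\mp f(u)}k(u,x),\qquad R(f)=\pi_+\mathbb E_{P_+}a_++\pi_-\mathbb E_{P_-}a_-.$$

The ARKS risk $R$ is convex in $f$. Put $R^*=\inf_fR(f)$, the infimum over all scores, and $\xi(f)=R(f)/R^*-1$.

The transform is also a certificate. If $a_y(x)<e^{-\beta B}$, no attack of cost at most $B$ succeeds at $(x,y)$. Hence

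$$\mathrm{err}_B(f)\le\mathrm{cert}_B(f):=\Pr\big[a_y(x)\ge e^{-\beta B}\big]\le e^{\beta B}R(f).\tag{3}$$

**Definition 1 (Tight triple).** A pair of bounded Borel functions $(\psi_+,\psi_-)$ is *feasible* if

$$\psi_+(x)+\psi_-(x')\ge-2\beta\,\bar c(x,x')\quad\text{for all }x,x'.\tag{4}$$

A *tight triple* is a feasible pair together with a probability measure $\gamma$ on $\mathcal X^2$ such that:

- equality holds in (4) $\gamma$-almost surely;
- $\mathbb E_{P_+}e^{\psi_+}=\mathbb E_{P_-}e^{\psi_-}$;
- the marginals of $\gamma$ are proportional to $e^{\psi_+}P_+$ and $e^{\psi_-}P_-$.

**Proposition 4.1 (The ARKS minimizer).** *Suppose that the attack is $\ell_p$ or that the task is a product task. Then a tight triple exists, $\mathbb E_{P_\pm}e^{\psi_\pm}=A$, and $R^*=2\sqrt{\pi_+\pi_-}\,A$. The infimum is attained by*

$$f^*(u)=\inf_{x'}\{\psi_-(x')+\beta c(x',u)\}+\tfrac12\ln(\pi_+/\pi_-).\tag{5}$$

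*On a product task, the triple can be taken to be a product of one-feature triples, and $f^*$ is then a sum of one-dimensional scores. For $\ell_2$, it can be chosen so that both functions $u\mapsto\mp f^*(u)-\beta c(x,u)$ are concave for every $x$.*

Thus requiring concave inner problems costs nothing at the population optimum. Also, the priors affect $f^*$ only through its threshold, as in the Neyman–Pearson lemma.

On product tasks we always use the product triple. We call $m=\mathbb E_\gamma\bar c$ the *effective budget* of the bandwidth, and set $m(0)=\sum_iT(P_{+,i},P_{-,i})$.

**Lemma 4.2 (Bandwidth and budget).** *On a product task, $m(\beta)=-\partial_\beta\ln R^*$ for $\beta>0$. The function $m$ is nonincreasing and $(d/4)$-Lipschitz on $[0,\infty)$. Moreover, $R^*\le e^{-\beta m}$.*

### 4.2 A feature-wise algorithm

Proposition 4.1 reduces training to one-dimensional convex programs. We state the procedure for $\ell_2$ attacks and equal priors. The two grids are specified in Appendix A.6.

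**Algorithm 1: Feature-wise ARKS**

1. Round every feature to a finite grid.
2. For each $\beta$ in a finite list and each feature $i$, minimize the empirical value of $\mathbb E_{P_{+,i}}e^{\psi_+}+\mathbb E_{P_{-,i}}e^{\psi_-}$ over feasible pairs on the grid with values in $[-3,3]$.
3. Put $f_i(u)=\min_{x'}\{\psi_-(x')+\beta(x'-u)^2\}$, with $x'$ ranging over the grid, and $f=\sum_if_i$.
4. Among these scores and the two constant classifiers, return the one with the least certified error on fresh data.

## 5 Certifying Bayes Optimality

All proofs are in the appendix.

### 5.1 From the surrogate to the 0–1 risk

The first bound needs no independence.

**Proposition 5.1 (Linear calibration).** *Take any tight triple. For all real $B,B'$, all $t>0$ and every score $f$,*

$$\mathrm{cert}_B(f)\le\mathrm{OPT}_{B'+\kappa}+e^{\beta B}R^*\Big[\gamma\big(\bar c\notin[B+t,B']\big)+\coth(\beta t/2)\,\xi(f)\Big].$$

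The two ends of the window play different roles. A pair with $\bar c\le B'$ forces every classifier to make an error on one of its two points. A pair with $\bar c\ge B+t$ allows the ARKS minimizer to fail on at most one of them, and only on the one with smaller weight. It remains to show that $\bar c$ concentrates under $\gamma$.

### 5.2 Independent features

For $\ell_p$ attacks, let $w\in(0,1]$ bound the shift between the classes in every feature:

$$|F_{+,i}^{-1}(s)-F_{-,i}^{-1}(s)|\le w\quad\text{for all }i\text{ and }s\in(0,1),$$

where $F_{\pm,i}^{-1}$ are the quantile functions. The choice $w=1$ is always valid. Define

$$b=p\,(w/2)^{p-1}\ \text{ for }\ell_p,\qquad b=1\ \text{ for }\ell_0.$$

In particular, $b=w$ for $\ell_2$, and $b<1.1$ in all cases.

Reweighting can send mass farther than $w$. The next lemma limits this effect uniformly in the bandwidth.

**Lemma 5.2 (No feature is expensive).** *The one-feature triples satisfy $|\psi_{\pm,i}|\le\beta b$ and $\bar c_i\le b$ almost surely under $\gamma_i$.*

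**Theorem 5.3 (ARKS is Bayes optimal at its effective budget).** *Consider any product task and any bandwidth $\sigma$, with effective budget $m$. For every $t>0$ and every score $f$,*

$$\mathrm{err}_{m-2t}(f)\le\mathrm{cert}_{m-2t}(f)\le\mathrm{OPT}_{m+t+\kappa}+2\exp\Big(-\frac{t^2}{2b(m+t)}\Big)+\coth\Big(\frac t{2\sigma}\Big)\xi(f).$$

The score $f$ need not be additive, and $\mathrm{OPT}$ ranges over all classifiers. The dimension does not appear. Section 6 shows that the order $\sqrt{bm}$ of the slack cannot be reduced in general.

Varying the bandwidth covers every budget.

**Theorem 5.4 (Every budget).** *Consider any product task, any $B\ge0$ and any $\epsilon\in(0,1/2]$. Put*

$$L=\ln(2/\epsilon),\qquad t=\sqrt{2bLB}+8bL,\qquad B'=B+4t+\kappa.$$

*Then at least one of the following holds.*

1. *A constant classifier has error at most $\mathrm{OPT}_{B'}+\epsilon$.*
2. *For some $\beta=jb/d$ with integer $1\le j\le\lceil d/b^2\rceil$, every score satisfies*
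$$\mathrm{cert}_B(f)\le\mathrm{OPT}_{B'}+\epsilon+(1+d/b^2)\,\xi(f).$$

For $\ell_2$ and $B=r^2$, we have $B'\le(r+6\sqrt{wL})^2$. So an additive classifier certifies at radius $r$, up to $\epsilon$, the accuracy that the best classifier achieves at radius $r+6\sqrt{wL}$.

**Remark (Relation to inconsistency).** Some alternative like the first is unavoidable. If $P_+=P_-$ is atomless and the priors are equal, scores that oscillate around zero nearly minimize $R$, yet can be attacked everywhere. In that case $m=0$. The effective budget therefore also marks the range in which convex training can be trusted.

**Corollary 5.5 (Polynomial-time learning).** *Consider product tasks with $\ell_2$ attacks and equal priors. Given $r$, $w$ and $\epsilon\in(0,1/2]$, Algorithm 1 uses $\mathrm{poly}(d,1/w,1/\epsilon)$ samples and time. With probability at least $1-\epsilon$, it returns a score with*

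$$\mathrm{err}_{r^2}(f)\le\mathrm{OPT}_{(r+11\sqrt{wL})^2}+4\epsilon.$$

*The same bound holds for the probability that its polynomial-time certificate fails.*

## 6 Examples

**Sparse attacks.** For $\ell_0$, Appendix A.1 gives the minimizer explicitly. Feature $i$ contributes $\frac12\ln(dP_{+,i}/dP_{-,i})$, clipped to an interval of length $1/\sigma$. This has the form of Huber's (1965) test. By Theorem 5.4, such a rule or a constant is nearly optimal against an adversary that sees the input. The slack is $O(\sqrt{BL}+L)$ corrupted features, whatever the feature distributions are.

**Many weak features.** When the slack is small compared with the bandwidth, it can be removed. Let $D=-\ln A-\beta m$, which is the entropy part of (2), and let $\Phi$ be the standard normal distribution function.

**Corollary 6.1 (Universality).** *Consider a sequence of product tasks with equal priors, and bandwidths such that $\beta^2b(m+b)\to0$ and $D\to D_\infty\in(0,\infty)$. Let $B=m+t$, where $t/\sqrt{b(m+b)}\to\infty$ and $\beta t\to0$. Then*

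$$\lim\mathrm{err}_B(f^*)=\lim\mathrm{OPT}_B=\Phi\big(-\sqrt{2D_\infty}\big).$$

For instance, let $x=y\mu+z$ lie in the cube, where $z$ has independent coordinates with arbitrary laws. Suppose that $\|\mu\|_2$ is bounded and $\|\mu\|_\infty\to0$. For $\ell_2$ attacks and fixed $\sigma$, we have $b=2\|\mu\|_\infty$, $m\le\|\mu\|_2^2$ and $D\le\beta\|\mu\|_2^2$. So the first hypothesis holds and $D$ is bounded.

**Sharpness of the slack.** Take $\ell_0$ attacks on $\{0,1\}^d$, equal priors, $P_{+,i}=\mathrm{Bernoulli}(0.1)$, $P_{-,i}=\mathrm{Bernoulli}(0.5)$ and $\beta=1/d$. The clipped rule is $f_i(u_i)=\theta-\beta u_i$. The equation $\mathbb E_{P_{+,i}}e^{-f_i}=\mathbb E_{P_{-,i}}e^{f_i}$ gives $\theta=0.3\beta+O(\beta^2)$. Hence

$$f^*(u)/\beta=0.3d-\textstyle\sum_iu_i+O(1),\qquad m=0.2d+O(1).$$

At every budget $m+o(\sqrt d)$, the central limit theorem gives $\mathrm{err}(f^*)\to1/2$. Raising the threshold by $z\sqrt d$, for fixed $z>0$, gives limiting error

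$$\tfrac12\big[1-\Phi(z/0.3)+\Phi(z/0.5)\big]<\tfrac12.$$

So no bound $\mathrm{err}_{m-2t}(f^*)\le\mathrm{OPT}_{m+t+\kappa}+o(1)$ holds for all tasks with $t=o(\sqrt{bm})$.

## 7 Discussion

Multiplying the loss by a kernel makes the robust problem factor over independent features. Concentration then turns its soft penalty back into a hard budget. As a result, one convex objective gives a nearly optimal robust classifier, a certificate for it, and an estimate of the adversarial Bayes risk.

Our optimality theorems cover two classes and independent features. For dependent features, Proposition 5.1 reduces the question to concentration of $\bar c$ under $\gamma$, which we have not established. The sharpness example concerns Theorem 5.3 at a given bandwidth. We do not know whether every additive classifier needs the same slack.

## Appendix A: Proofs of Theoretical Guarantees

We write $\mathbb E_\pm$ for expectation under $P_\pm$, and $\mu,\nu$ for the marginals of $\gamma$. These marginals have the same null sets as $P_+$ and $P_-$.

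### A.1 Proof of Proposition 4.1

**Existence for $\ell_p$.** Minimize $\mathbb E_+e^{\psi_+}+\mathbb E_-e^{\psi_-}$ over continuous feasible pairs. We may replace $\psi_-$ by

$$x'\mapsto\sup_x\{-\psi_+(x)-2\beta\bar c(x,x')\},\tag{6}$$

and then treat $\psi_+$ likewise. This preserves feasibility, lowers both functions, and gives them the modulus of continuity of $2\beta\bar c$. Along a minimizing sequence of such pairs, the objective bounds both functions above. The inequality $\psi_+(x)+\psi_-(x)\ge0$ bounds them below. By Arzelà–Ascoli a minimizer exists, and we may assume that its $\psi_-$ equals (6).

Varying the pair to $(\psi_++s,\psi_--s)$ shows that $\mathbb E_+e^{\psi_+}=\mathbb E_-e^{\psi_-}$. Let $\mu\propto e^{\psi_+}P_+$ and $\nu\propto e^{\psi_-}P_-$. The feasible set is convex, so first-order optimality says that $(\psi_+,\psi_-)$ minimizes $\mathbb E_\mu\phi_++\mathbb E_\nu\phi_-$ over continuous feasible pairs $(\phi_+,\phi_-)$. By Kantorovich duality, equality holds in (4) almost surely under an optimal coupling $\gamma$ of $\mu$ and $\nu$.

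**Existence for one $\ell_0$ feature.** Minimize $\mathbb E_+e^{-g}+\mathbb E_-e^g$ over Borel $g$ with oscillation at most $\beta$. Among functions with values in $[\theta,\theta+\beta]$, the pointwise optimum is $\frac12\ln(dP_+/dP_-)$ clipped to that interval. Its objective is continuous in $\theta$ and tends to infinity as $|\theta|\to\infty$. So a minimizer $g$ exists.

The pair $(-g,g)$ is feasible, and shifting $g$ gives $\mathbb E_+e^{-g}=\mathbb E_-e^g$. By first-order optimality, $g$ maximizes $\mathbb E_\mu g'-\mathbb E_\nu g'$ over functions $g'$ of oscillation at most $\beta$. That maximum is $\beta\,\mathrm{TV}(\mu,\nu)$. Hence a maximal coupling satisfies $g(x)-g(x')=\beta\mathbf 1[x\ne x']$ almost surely, as required.

**Products.** Sums of one-feature potentials and the product of their couplings form a tight triple. The infimum in (5) then separates over features.

**The value.** Let $A_0=\mathbb E_\pm e^{\psi_\pm}$. For any probability measure $\mu'$ we have $\mathrm{KL}(\mu'\|P_+)\ge\mathbb E_{\mu'}\psi_+-\ln A_0$, and likewise for the other class. Together with (4), this shows that the objective in (2) is at least $-\ln A_0$. Equality holds at $(\mu,\nu)$, so $A_0=A$.

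Put $\rho=\sqrt{\pi_+\pi_-}$ and $a_\pm^*=\sqrt{\pi_\mp/\pi_\pm}\,e^{\psi_\pm}$. For nonnegative $g_\pm$,

$$\pi_+\mathbb E_+g_++\pi_-\mathbb E_-g_-=\rho A\,\mathbb E_\gamma\Big[\frac{g_+(x)}{a_+^*(x)}+\frac{g_-(x')}{a_-^*(x')}\Big].\tag{7}$$

For any score, evaluating both suprema at a common point $u$ gives $a_+(x)a_-(x')\ge e^{-2\beta\bar c(x,x')}$. Set $q_+=a_+(x)/a_+^*(x)$ and $q_-=a_-(x')/a_-^*(x')$. Then

$$q_+q_-\ge1\quad\gamma\text{-almost surely},\qquad R(f)=\rho A\,\mathbb E_\gamma[q_++q_-]\ge2\rho A.\tag{8}$$

For $f^*$, definition (5) gives $a_-\le a_-^*$, and (4) gives $a_+\le a_+^*$. So $R(f^*)=2\rho A$, and $q_\pm=1$ almost surely for this score.

The argument for (8), with equal priors, also shows that every tight triple minimizes $\mathbb E_+e^{\psi_+}+\mathbb E_-e^{\psi_-}$ over all feasible pairs.

**Concavity for $\ell_2$.** This is the regularization of Lasry and Lions (1986). By (6), the function $\psi_-+\frac\beta2\|\cdot\|^2$ is convex. Up to a constant,

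$$f^*(u)+\beta\|u\|^2=\inf_{x'}\Big\{\psi_-(x')+\tfrac\beta2\|x'\|^2+\tfrac\beta2\|x'-2u\|^2\Big\}.$$

This is a partial minimum of a jointly convex function, so it is convex. Also, $f^*(u)-\beta\|u\|^2$ is an infimum of affine functions, so it is concave. ∎

### A.2 Proof of Lemma 4.2

Fix one feature and take tight triples at $\beta$ and $\beta'$, marking the second by primes. At $\beta=0$, use zero potentials and an optimal coupling. In every case $\gamma$ is optimal for its marginals; for $\beta>0$ this follows from tightness. So $m=T(\mu,\nu)$ and $m'=T(\mu',\nu')$.

Write $\Psi=\psi_+(x)+\psi_-(x')$, and let $J$ denote the sum of the two directed KL divergences. Feasibility and tightness give

$$J(\mu,\mu')+J(\nu,\nu')=\mathbb E_\gamma[\Psi-\Psi']-\mathbb E_{\gamma'}[\Psi-\Psi']\le2(\beta'-\beta)(m-m').$$

Since $0\le\bar c_i\le1/2$, we have $|m-m'|\le\frac12[\mathrm{TV}(\mu,\mu')+\mathrm{TV}(\nu,\nu')]$. Pinsker's inequality gives $J\ge4\,\mathrm{TV}^2$. Therefore

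$$(m-m')^2\le\tfrac14(\beta'-\beta)(m-m').$$

So each feature's contribution to $m$ is uniquely determined, nonincreasing and $1/4$-Lipschitz. Summing over features proves the second claim.

By (2), $-\ln A(\beta')\le-\ln A(\beta)+(\beta'-\beta)m(\beta)$. Exchanging $\beta$ and $\beta'$ and using continuity of $m$ gives the derivative formula. Finally, (2) gives $-\ln A\ge\beta m$, and $R^*=2\rho A\le A$. ∎

### A.3 Proof of Proposition 5.1

Assume that $R(f)<\infty$. Put

$$s_+=e^{\beta B}a_+^*(x),\qquad s_-=e^{\beta B}a_-^*(x'),\qquad \tau=\beta t,\qquad K=\coth(\tau/2).$$

Let $G$ be the event $B+t\le\bar c\le B'$, and let $Z=e^{\beta B}R^*=2\rho Ae^{\beta B}$. By (7),

$$\mathrm{cert}_B(f)=\frac Z2\,\mathbb E_\gamma H,\qquad H=\frac{\mathbf 1[q_+s_+\ge1]}{s_+}+\frac{\mathbf 1[q_-s_-\ge1]}{s_-}.$$

By (1), on $G$ every classifier can be attacked with budget $B'+\kappa$ at one of $(x,+)$ and $(x',-)$. Applying (7) to its error indicators gives

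$$\mathrm{OPT}_{B'+\kappa}\ge\frac Z2\,\mathbb E_\gamma\big[\mathbf 1_G\min(1/s_+,1/s_-)\big].\tag{9}$$

Let $\Delta=q_++q_--2$. By (8), $\Delta\ge0$ and $\mathbb E_\gamma\Delta=2\xi(f)$. We claim that, almost surely,

$$H\le\mathbf 1_G\min(1/s_+,1/s_-)+2\cdot\mathbf 1_{G^c}+K\Delta.\tag{10}$$

Off $G$, we have $H\le q_++q_-\le2+K\Delta$.

On $G$, tightness gives $s_+s_-=e^{-2\beta(\bar c-B)}\le e^{-2\tau}$. By symmetry, assume that $s_+\le s_-$. Then $s_+\le e^{-\tau}$, and the minimum in (10) is $1/s_-$. There are three cases.

1. **The first indicator is zero.** Then $H\le1/s_-$.

2. **Only the first indicator is one.** Then $q_+\ge1/s_+\ge e^\tau$. Using $1/s_-\ge s_+$ and $q_-\ge1/q_+$,
$$H-\frac1{s_-}\le\frac1{s_+}-s_+\le q_+-\frac1{q_+}=\frac{q_++1}{q_+-1}\Big(q_++\frac1{q_+}-2\Big)\le K\Delta.$$

3. **Both indicators are one.** Then $q_+q_-\ge e^{2\tau}$, so
$$\frac\Delta{q_+}\ge1-\frac2{q_+}+\frac{e^{2\tau}}{q_+^2}\ge1-e^{-2\tau}\ge\frac1K.$$
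Hence $H-1/s_-=1/s_+\le q_+\le K\Delta$.

This proves (10). Take expectations and use (9). ∎

### A.4 Proof of Lemma 5.2

We omit the feature index. For $\ell_0$, the equality $\mathbb E_+e^{-g}=\mathbb E_-e^g$ forces $\inf g\le0\le\sup g$. Thus $|g|\le\beta$, and $\bar c\le1/2$ is immediate.

For $\ell_p$, we compare $\psi_\pm$ with potentials of the balanced problem, using a standard lattice argument.

**Balanced potentials.** Let $h(z)=|z/2|^p$. Let $h_w$ agree with $h$ on $[-w,w]$ and continue along its tangents outside. Then $h_w$ is convex and $(b/2)$-Lipschitz, and $h_w\le h$.

The quantile coupling of $P_+$ and $P_-$ is optimal for both costs. It moves points by at most $w$, so the two optimal values agree. Consequently, Lipschitz optimal potentials for $h_w$ are also feasible and optimal for $h$. Multiplying them by $2\beta$ gives a feasible pair $(\phi_+,\phi_-)$ that minimizes $\mathbb E_+\phi_++\mathbb E_-\phi_-$ over feasible pairs. Each $\phi_\pm$ has oscillation at most $\beta b$ on $[0,1]$.

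Fix $\eta>0$. Add opposite constants to $\phi_\pm$ so that $\min\phi_+=\lambda+\eta$, where $\lambda=\max\phi_-$. At a minimizer $x$ of $\phi_+$, feasibility gives $0\le\phi_+(x)+\phi_-(x)\le2\lambda+\eta$. So $\lambda\ge-\eta/2$.

**Comparison.** Put $\delta_+=\max(\psi_+-\phi_+,0)$ and $\delta_-=\max(\phi_--\psi_-,0)$. The two pairs

$$(\phi_++\delta_+,\ \phi_--\delta_-)\qquad\text{and}\qquad(\psi_+-\delta_+,\ \psi_-+\delta_-)$$

are feasible, because each takes a pointwise maximum in one component and a pointwise minimum in the other.

Optimality of $\phi$ against the first pair gives $\mathbb E_+\delta_+\ge\mathbb E_-\delta_-$. Optimality of $\psi$ against the second gives

$$0\le-\mathbb E_+\big[e^{\psi_+}-e^{\psi_+-\delta_+}\big]+\mathbb E_-\big[e^{\psi_-+\delta_-}-e^{\psi_-}\big]\le-e^{\lambda+\eta}\,\mathbb E_+\delta_++e^\lambda\,\mathbb E_-\delta_-.$$

Together these force $\mathbb E_-\delta_-=0$. Therefore $\psi_-\ge\phi_-\ge-\eta/2-\beta b$ almost surely. Letting $\eta\to0$ and exchanging the classes, we obtain $\psi_\pm\ge-\beta b$ almost surely.

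Finally, $\psi_++\psi_-=-2\beta\bar c\le0$ under $\gamma$. This gives both $\psi_\pm\le\beta b$ and $\bar c\le b$. ∎

### A.5 Proofs of Theorems 5.3 and 5.4

Under the product coupling, $\bar c$ is a sum of independent variables in $[0,b]$, by Lemma 5.2. Its mean is $m$ and its variance is at most $bm$. Bernstein's inequality gives

$$\gamma(|\bar c-m|>t)\le2\exp\Big(-\frac{t^2}{2b(m+t)}\Big).\tag{11}$$

This also holds at $\beta=0$, using quantile couplings for $\ell_p$ and maximal couplings for $\ell_0$.

For Theorem 5.3, apply Proposition 5.1 with $B=m-2t$ and $B'=m+t$. Lemma 4.2 gives $e^{\beta B}R^*\le1$, and (11) bounds the probability term.

For Theorem 5.4, our choice of $t$ satisfies $t^2\ge2bL(B+4t)$. So the right side of (11) is at most $\epsilon$ whenever $m\le B+3t$. Let $m_j=m(jb/d)$ for $0\le j\le N:=\lceil d/b^2\rceil$. By Lemma 4.2, consecutive values differ by at most $b/4<t$. There are three cases.

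1. **$m_0\le B+3t$.** A coupling of $P_+$ and $P_-$ has $\bar c\le B+4t$ with probability at least $1-\epsilon$. By (1), $\mathrm{OPT}_{B'}\ge(1-\epsilon)\min(\pi_+,\pi_-)$. The better constant classifier has error $\min(\pi_+,\pi_-)$, which proves the first alternative.

2. **$m_0>B+3t$, and some $m_j\le B+3t$.** The first such $j$ has $m_j\ge B+2t$. Apply Proposition 5.1 with the window $[B+t,B+4t]$. The probability term is at most $\epsilon$, and $e^{\beta B}R^*\le1$. Also, $\coth(\beta t/2)\le1+2/(\beta t)\le1+d/b^2$.

3. **Every $m_j>B+3t$.** At $j=N$ we have $\beta\ge1/b$, so $\beta t\ge8L$. By (3) and Lemma 4.2,
$$\mathrm{cert}_B(f)\le e^{-3\beta t}\big(1+\xi(f)\big)\le\epsilon+\xi(f).\qquad ∎$$

### A.6 Proof of Corollary 5.5

Round each feature to a uniform grid with mesh at most $\min(w,\sqrt{w/d})$ and polynomially many points. The rounded task is a product task, for which we may take $b=\min(2w,1)$. Rounding moves each input by at most $\sqrt w$. Passing between the two tasks therefore costs at most $\sqrt w$ in the radius, in each direction.

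Use the bandwidths of Theorem 5.4. All of them satisfy $\beta b\le3$. By Lemma 5.2, clipping the optimal one-feature potentials to $[-3,3]$ leaves them unchanged almost surely. Clipping preserves feasibility, because it is odd, nondecreasing and 1-Lipschitz. Hence the constrained population program in Step 2 has value $2A_i$, where $A_i\ge e^{-3}$ is the affinity of feature $i$.

Over this constraint set, the empirical and population objectives differ by at most $e^3$ times the sum of the $\ell_1$ errors of the two empirical marginals. Fix any inverse polynomial $\zeta\le1$. Polynomially many samples and polynomial-time convex optimization then give, with probability at least $1-\epsilon/2$, pairs satisfying

$$\mathbb E_{P_{+,i}}e^{\psi_+}+\mathbb E_{P_{-,i}}e^{\psi_-}\le2A_i(1+\zeta)$$

for all features and all listed bandwidths.

By Cauchy–Schwarz under $\gamma_i$, as in (8), the product of these two expectations is at least $A_i^2$. So each is at most $A_i(1+3\sqrt\zeta)$. On the grid, the two $k$-transforms of the score in Step 3 are at most the products of the corresponding $e^{\psi_\pm}$. Thus

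$$\xi(f)\le(1+3\sqrt\zeta)^d-1.$$

Choose $\zeta$ so that $(1+d/b^2)\xi(f)\le\epsilon$. Apply Theorem 5.4 to the rounded task at radius $r+\sqrt w$. Some candidate has certified error at most $2\epsilon$ above the original Bayes risk at radius

$$r+2\sqrt w+6\sqrt{2wL}\le r+11\sqrt{wL}.$$

For a constant classifier, we take the certified error to be its ordinary error.

To certify an input, round it and apply the test in (3) at radius $r+\sqrt w$. This requires maximizing $d$ one-dimensional piecewise quadratic functions. By Hoeffding's inequality, selection on polynomially many fresh samples loses at most another $2\epsilon$, except with probability $\epsilon/2$. ∎

### A.7 Proof of Corollary 6.1

Write $\psi_\pm=\sum_i\psi_{\pm,i}$ and $v_\pm=\mathrm{Var}_{P_\pm}\psi_\pm$. Each summand is almost surely bounded by $\beta b$, which tends to zero. Tilting by $e^{s\psi_\pm}$ with $s\in[0,1]$ therefore changes the variance of each summand by a factor $1+o(1)$, uniformly. Integrating the second derivative of $s\mapsto\ln\mathbb E_\pm e^{s\psi_\pm}$ gives

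$$\mathrm{KL}(\mu\|P_+)=\tfrac{1+o(1)}2\,v_+,\qquad \ln A-\mathbb E_+\psi_+=\tfrac{1+o(1)}2\,v_+,$$

and likewise for the negative class. The two divergences sum to $2D$, so $v_++v_-\to4D_\infty$.

Under $\gamma$, the sum $\psi_++\psi_-=-2\beta\bar c$ has variance at most $4\beta^2bm\to0$. So $v_+-v_-\to0$, and $v_\pm\to2D_\infty$. Since $\ln A=-D-\beta m$, the Lindeberg central limit theorem shows that $\psi_\pm+\beta m$ converges in law under $P_\pm$ to $N(-2D_\infty,2D_\infty)$.

The $k$-transforms of $f^*$ equal $e^{\psi_\pm}$ almost surely. Hence

$$\mathrm{cert}_{m+o(1/\beta)}(f^*)\to\Phi\big(-\sqrt{2D_\infty}\big).$$

Apply Theorem 5.3 with $t'=t-\kappa$. Its exponential term tends to zero, and $\xi(f^*)=0$. Therefore

$$\mathrm{cert}_{m-2t'}(f^*)-o(1)\le\mathrm{OPT}_B\le\mathrm{err}_B(f^*)\le\mathrm{cert}_B(f^*).$$

Both ends converge to $\Phi(-\sqrt{2D_\infty})$. ∎
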